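# The Cost of Optimization without Backpropagation

Claude

*Autonomous unpublished manuscript*

*Belouze showed that a forward gradient in dimension $n$ has the right sign on at most about $n/2+\sqrt{n/2\pi}$ coordinates on average, and argued that forward mode should therefore optimize poorly. We prove two sharp forms of this curse of dimensionality that cover every adaptive randomized method. With $1\ll k\ll n$ forward passes, the best expected number of correct signs of a Gaussian gradient is $n/2+(1+o(1))\sqrt{nk/2\pi}$. Minimizing a function of condition number $\kappa$ to any small accuracy $\varepsilon$ takes $\Theta(n\sqrt\kappa\log(1/\varepsilon))$ passes, for $\kappa$ between a constant and $(n/\log n)^2$.*

## 1 Introduction

**Context** For a loss $f:\mathbb R^n\to\mathbb R$, one pass of reverse mode differentiation returns the gradient, while one pass of forward mode returns a single directional derivative. Baydin et al. [1] proposed to optimize with forward mode alone, using random directions. Belouze [2] found the best independent law for these directions, and proved that the resulting estimator guesses the signs of the gradient barely better than a coin.

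That theorem concerns one pass and one estimator. It does not exclude that a method with memory, adaptive directions and a better decoder pays much less than a factor $n$ for giving up backpropagation. Recent lower bounds for optimization from function values [5, 16] do exhibit this factor. For strongly convex functions, Wu et al. [16] leave open whether it has to be paid again for every further digit of accuracy.

**Results** We first extend the sign bound to $k$ adaptive passes and arbitrary decoders (Theorem 6). On a Gaussian gradient, no method gets more than
$$\frac n2+\sqrt{\frac{nk}{2\pi}}+O\Big(\frac{k^{3/2}}{\sqrt n}\Big)$$
signs right on average. We give an adaptive method that attains the constant $1/\sqrt{2\pi}$. Non-adaptive methods cannot exceed $1/\pi$.

Our main result bounds the cost of the optimization itself (Theorem 11). On smooth strongly convex functions, every randomized method needs at least a constant times
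$$n\cdot\min\Big\{\sqrt\kappa\,\log\frac1\varepsilon,\ \frac{n\log(n/\varepsilon)}{\log n}\Big\}$$
forward passes. When $\sqrt\kappa\le n/\log n$, it is therefore optimal up to a constant, at every small accuracy, to rebuild each gradient with $n$ passes and run Nesterov's method. The bound also applies to function values, and so answers the question of [16] in a range of $\kappa$ wider than theirs.

**Outline** Sections 2 and 3 fix the model and review earlier results. Section 4 contains our work: Section 4.1 describes what adaptive measurements reveal, Section 4.2 treats signs, and Sections 4.3 and 4.4 prove the optimization bound. Appendix A collects estimates on Wishart matrices. Throughout, $c$ and $C$ denote positive absolute constants.

## 2 Automatic Differentiation

### 2.1 Forward Passes

A *forward pass* at a point $\theta$ with tangent $v$ returns the exact numbers $f(\theta)$ and $\langle\nabla f(\theta),v\rangle$. We count passes and treat all other computation as free.

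**Definition 1** (Forward method). A forward method with budget $k$ makes $k$ forward passes and returns a vector. Each point, each tangent and the output are Borel functions of the earlier answers and of a random seed independent of $f$.

### 2.2 Forward Gradient

The forward gradient of [1] is $g=\langle\nabla f,v\rangle v$. Among tangents with independent centered coordinates of variance one, Rademacher tangents minimize its mean squared error [2]. Ma and Huang [11] study minimal variance without independence, and Flügel et al. [6] combine several tangents. Our starting point is the following result.

**Theorem 2** (Belouze [2]). *With a Rademacher tangent, the expected number of coordinates on which $g$ and $\nabla f$ agree in sign is at most $n/2+\sqrt{n/2\pi}+O(1/\sqrt n)$.*

## 3 Optimization of Strongly Convex Functions

**Definition 3** (Objectives). The class $\mathcal F(n,\kappa)$ consists of the $C^2$ functions on $\mathbb R^n$ with $I\preceq\nabla^2f\preceq\kappa I$ and $f(0)-\min f\le1$. An *$\varepsilon$-minimizer* is a point $\theta$ with $f(\theta)-\min f\le\varepsilon$.

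The minimizer of such a function has norm at most $\sqrt2$. Nesterov's method [14] reaches an $\varepsilon$-minimizer with $\lceil\sqrt\kappa\log(2/\varepsilon)\rceil$ gradients, hence with
$$n\,\lceil\sqrt\kappa\log(2/\varepsilon)\rceil\tag{1}$$
forward passes. Accelerated random search has the same order of cost [15].

The closest lower bounds were proved for exact function values. Kerger [9] and Zhang et al. [17] treat nonsmooth objectives. For smooth strongly convex objectives and small $\varepsilon$, Wu et al. [16] obtain $\Omega(n\min\{\sqrt\kappa,(n/\log n)^{1/3}\})$ against deterministic methods with bounded queries. They list the missing factor $\log(1/\varepsilon)$ as open.

Dorn et al. [5] cover randomized methods with unrestricted queries. For smooth convex objectives, they show that the dimension multiplies the first-order rate with no logarithmic loss. They view a value of a quadratic as a linear measurement of its Hessian, as we do, and we claim no novelty for constant $\varepsilon$. A quadratic is determined by $O(n^2)$ values, however, so no bound proved on quadratics can follow (1) as $\varepsilon\to0$.

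Two older ideas also enter our proof. Wishart matrices serve as hard instances for gradient queries in Braverman et al. [3]. Hiding a new problem near the solution of the previous one goes back to Nemirovski and Yudin [13].

## 4 Optimization with Forward Passes

### 4.1 Adaptive Choice of Tangents

Both theorems reduce to linear measurements of a random element of a Euclidean space. This element is a gradient in the first case and a Hessian in the second.

**Definition 4** (Measurement procedure). A procedure with $k$ measurements observes $y_t=\langle E_t,X\rangle$ for $t=1,\dots,k$, where $E_t$ is a Borel function of $y_1,\dots,y_{t-1}$.

We always take $k$ at most the dimension, and $E_1,\dots,E_k$ orthonormal. This loses nothing: apply Gram–Schmidt, and replace any redundant or unused measurement by a new one. The *slice* of a transcript $y\in\mathbb R^k$ is the affine space $\{X:\langle E_t(y),X\rangle=y_t\text{ for all }t\}$.

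**Lemma 5** (Conditioning on a transcript). *Let $X$ have density $\rho$. The density of $y$ is the integral of $\rho$ over the slice of $y$. Given $y$, the law of $X$ is the normalized restriction of $\rho$ to that slice.*

*Proof.* We show that for every $t$ and every Borel $F\ge0$,
$$\int F(X)\,dX=\int_{\mathbb R^t}\int_{\operatorname{slice}(y_1,\dots,y_t)}F(X)\,dX\,dy_1\cdots dy_t .$$
This is trivial for $t=0$. Given $y_1,\dots,y_t$, the vector $E_{t+1}$ is a fixed unit vector parallel to the current slice, so Fubini's theorem in that slice gives the next case. Every point in the slice of $y$ produces the transcript $y$, and the lemma follows. ∎

### 4.2 Mistakes on the Signs

A method that ignores its answers is perfectly right on some gradients. A bound covering all methods therefore cannot hold gradient by gradient, as Theorem 2 does, and we average over an isotropic gradient.

**Theorem 6** (Signs after $k$ passes). *Let $x=\nabla f(\theta)\sim\mathcal N(0,I_n)$ and $1\le k\le n$. Let $P(n,k)$ be the supremum of $\mathbb E\,\#\{i:g_ix_i>0\}$ over all randomized estimates $g$ built from $k$ adaptive directional derivatives at $\theta$. Then*
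$$P(n,k)\le\frac n2+\sqrt{\frac{nk}{2\pi}}+C\frac{k^{3/2}}{\sqrt n}.$$
*If $k\to\infty$ and $k/n\to0$, then $P(n,k)=n/2+(1+o(1))\sqrt{nk/2\pi}$.*

*Proof.* Fix the seed, and let $\Pi$ be the projection onto the span of the tangents. By Lemma 5, the transcript $y$ is standard Gaussian, and $x$ given $y$ has law $\mathcal N(\mu,I-\Pi)$ with $\mu=\Pi x$. Put $\tau_i=\Pi_{ii}$. Then
$$\sum_i\tau_i=k,\qquad \mathbb E\sum_i\mu_i^2=k .$$
The best guess for coordinate $i$ is the sign of $\mu_i$. It is right with conditional probability $\frac12+a_i=\Phi(|\mu_i|/\sqrt{1-\tau_i})$, where $\Phi$ is the normal distribution function. In particular,
$$\sqrt{2\pi}\,a_i\le\min\Big\{\frac32,\ \frac{|\mu_i|}{\sqrt{1-\tau_i}}\Big\}.$$

*Upper bound.* Let $\sigma=\sqrt{k/n}$. We may assume $\sigma\le1/144$, since otherwise the bound is trivial for large $C$. The variable
$$h_i=\mathbb E[x_i^4-6x_i^2+3\mid y]=\mu_i^4-6\mu_i^2\tau_i+3\tau_i^2$$
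has mean zero. Dropping the index, we claim that
$$\sqrt{2\pi}\,a\le\frac{\mu^2}{2\sigma}+\frac\sigma2+\sigma\tau+126\sigma\mu^2+6h.\tag{2}$$

If $\mu^2\ge6\sigma$, then $6h\ge-36\mu^2\ge-\mu^2/(4\sigma)$. The right side is then at least $\mu^2/(4\sigma)\ge3/2$.

If $\mu^2<6\sigma$, the inequality $6\mu^2\tau\le2\tau^2+\frac92\mu^4$ gives $6h\ge6\tau^2-126\sigma\mu^2$. For $\tau\ge1/2$, the right side is again at least $3/2$. For $\tau<1/2$, we use
$$\frac{|\mu|}{\sqrt{1-\tau}}\le\frac{\mu^2}{2\sigma}+\frac{\sigma}{2(1-\tau)}\le\frac{\mu^2}{2\sigma}+\frac\sigma2+\sigma\tau .$$

This proves (2). Summing it and taking expectations gives $\sqrt{2\pi}\sum_i\mathbb Ea_i\le\sqrt{nk}+127\sigma k$.

*Lower bound.* Inequality (2) is nearly tight when every $|\mu_i|$ is close to $\sigma$. We therefore stop probing a coordinate once it reaches that level.

Let $j\to\infty$ slowly enough that $j=o(k)$ and $2^jk=o(n)$. Form $u=\lfloor k/j\rfloor$ disjoint blocks of $b=2^j\lfloor n/(2^ju)\rfloor$ coordinates. Then $ub\sim n$ and $j/b\sim k/n$. In each block, label the coordinates by words $\omega(i)\in\{\pm1\}^j$, using every word equally often.

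Start from $M_0=0\in\mathbb R^b$. At step $t\le j$, call $i$ active if $|M_{t-1}(i)|<\sqrt j$, and let $\alpha_t$ be the fraction of active coordinates. Stop if $\alpha_t<j^{-1/2}$. Otherwise query the unit tangent
$$v_t(i)=\frac{\omega_t(i)\,\mathbf 1_{i\text{ active}}}{\sqrt{\alpha_tb}},$$
receive $y_t$, and set $M_t=M_{t-1}+\sqrt b\,y_tv_t$.

The active set and the earlier tangents depend on $i$ only through the first $t-1$ letters of $\omega(i)$, so the tangents are orthonormal. The $y_t$ are thus independent standard Gaussians, and we extend them to $j$ such variables if the process stops early. The final vector $M$ equals $\sqrt b\,\mu$ on the block.

With probability tending to one, $\sum_{t\le j}y_t^2=(1+o(1))j$ and
$$\max_i|M(i)|\le\sqrt j+j^{1/4}\max_t|y_t|=(1+o(1))\sqrt j .$$
If the process stopped early, the average of $|M(i)|$ is at least $(1-j^{-1/2})\sqrt j$. Otherwise the average of $M(i)^2$ is $\sum_ty_t^2$, and dividing by $\max_i|M(i)|$ shows that the average of $|M(i)|$ is at least $(1-o(1))\sqrt j$.

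In both cases the $|\mu_i|$ are uniformly $o(1)$ on the block and average at least $(1-o(1))\sigma$. Since $a_i\ge\Phi(|\mu_i|)-\frac12\ge0$, summing over the blocks gives $\sum_i\mathbb Ea_i\ge(1-o(1))n\sigma/\sqrt{2\pi}$. ∎

Adaptivity is needed to reach this constant. For tangents fixed in advance, $\mu_i$ and $x_i$ are jointly Gaussian with correlation $\sqrt{\tau_i}$. Hence $\sum_i\mathbb Ea_i=\frac1\pi\sum_i\arcsin\sqrt{\tau_i}\le(\sqrt{nk}+k)/\pi$.

### 4.3 Forward Passes for Quadratic Objectives

A forward pass on $\frac12\theta^\top A\theta$ amounts to two linear measurements of $A$. We show that for a random $A$ with condition number of order $T^2$, finding $\ell$ directions of low curvature takes at least of order $\ell\cdot nT$ measurements. The work spent on some directions thus gives no real discount on the others.

Equip the symmetric $n\times n$ matrices with $\langle X,Y\rangle=\operatorname{tr}XY$, and let $N=n(n+1)/2$ be their dimension. Fix an integer $r$ with $8\le r\le n$, and put
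$$m=n+1+r,\qquad T=n/r .$$
Let $A=G^\top G$, where $G$ is an $m\times n$ standard Gaussian matrix. This Wishart matrix has the log-concave density
$$\rho(A)\propto\det(A)^{r/2}e^{-\operatorname{tr}A/2}\,\mathbf 1_{A\succ0}.$$
The function $\rho$ is $C^1$ on the whole space, with $\nabla\rho=\frac12(rA^{-1}-I)\rho$. Both $\rho$ and $\nabla\rho$ decay exponentially, so we may differentiate under integrals and integrate by parts on any affine subspace.

For $Q\succ0$, the function
$$\rho_Q(A)=\det(Q)^{m/2}e^{-\langle Q-I,A\rangle/2}\rho(A)\tag{3}$$
is the Wishart density with scale matrix $Q^{-1}$. Under it, $\langle H,A\rangle$ has variance $2m\operatorname{tr}(HQ^{-1}HQ^{-1})$; see [12]. We also set
$$Z(A)=\frac{\operatorname{tr}A-mn}{m}+\big(r\operatorname{tr}A^{-1}-n\big).$$
The following estimates are proved in the appendix.

**Property 7.** *There is an absolute constant $\Lambda\ge1$ such that:*

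*(a) with probability at least $3/4$, the matrix $A$ is* regular, *meaning that*
$$\frac{r^2}{\Lambda n}I\preceq A\preceq\Lambda nI\qquad\text{and}\qquad\operatorname{tr}A^{-2}\ge\frac{n^2}{\Lambda r^3};$$

*(b) if $b\sim\mathcal N(0,\frac rnI)$ is independent of $A$, then $\mathbb P(b^\top A^{-1}b>4)\le10/r$;*

*(c) $(\mathbb E|Z|^p)^{1/p}\le\Lambda\sqrt p\,T$ for every even $p$ with $2\le p\le r/4$.*

We use one deep result. There is an absolute constant $C_0$ such that every log-concave probability density $p$ on $\mathbb R^k$ satisfies
$$C_0^{-k}\le(\sup p)\sqrt{\det\operatorname{Cov}(p)}\le C_0^k.\tag{4}$$
The left inequality holds because Gaussians maximize entropy. The right one is the slicing theorem of Klartag and Lehec [10, (5) and (6)], together with Fradelizi's bound $\sup p\le e^kp(\text{barycenter})$ [7].

**Lemma 8** (Slice inequality). *Let $L$ be a subspace of symmetric matrices of dimension $k<N$, and let $X\in L$ be such that $X+L^\perp$ contains a positive definite matrix. Write $\mathbb E_X$ for expectation under the normalized restriction of $\rho$ to $X+L^\perp$. The eigenvalues $\nu_1,\dots,\nu_n$ of $Q=r\,\mathbb E_XA^{-1}$ satisfy*
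$$\frac12\sum_i(\nu_i-2)_+\le C_1\frac kn+\mathbb E_XZ,\qquad C_1=4+4\log C_0 .$$

*Proof.* Integrating $\nabla\rho$ over the slice gives $\langle Q-I,H\rangle=0$ for all $H\in L^\perp$. Thus $Q-I\in L$.

The vector field $A\mapsto A-X$ is tangent to the slice and has divergence $N-k$ there. Integration by parts gives $\mathbb E_X\langle rA^{-1}-I,A-X\rangle=-2(N-k)$. Since $rn+2N=mn$, this reads
$$\langle Q-I,X\rangle=mn-\mathbb E_X\operatorname{tr}A-2k.\tag{5}$$

Let $p_I$ and $p_Q$ be the marginals of $\rho$ and $\rho_Q$ on $L$. They are log-concave by Prékopa's theorem. Because $Q-I\in L$, formula (3) gives
$$p_Q(X')=\det(Q)^{m/2}e^{-\langle Q-I,X'\rangle/2}\,p_I(X')\qquad(X'\in L).$$
The gradient of $\log p_I$ at $X$ is $(Q-I)/2$. Hence $X$ is a critical point of $\log p_Q$, and $p_Q(X)=\sup p_Q$.

The covariance determinants of $p_I$ and $p_Q$ are $(2m)^k$ and $(2m)^k\Delta$, where $\Delta$ is the determinant of the compression to $L$ of the operator $H\mapsto Q^{-1}HQ^{-1}$. By (4), $p_Q(X)/p_I(X)\ge C_0^{-2k}\Delta^{-1/2}$. Equivalently,
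$$-m\log\det Q+\langle Q-I,X\rangle\le4k\log C_0+\log\Delta.\tag{6}$$

That operator has eigenvalues $1/(\nu_i\nu_j)$ for $i\le j$, and $\Delta$ is at most the product of the $k$ largest. Put $e_i=(\log(1/\nu_i)-1)_+$. Then $\log(1/(\nu_i\nu_j))\le2+e_i+e_j$, so
$$\log\Delta\le2k+\sum_{i\le j}(e_i+e_j)=2k+(n+1)\sum_ie_i\le2k+m\sum_ie_i .$$

Insert this and (5) into (6), divide by $m$, and add $\operatorname{tr}Q-n$ to both sides. We obtain
$$\sum_i(\nu_i-1-\log\nu_i-e_i)\le C_1\frac km+\mathbb E_XZ .$$
The $i$-th summand equals $\nu_i$ if $\nu_i\le1/e$, and $\nu_i-1-\log\nu_i$ otherwise. In both cases it is at least $\frac12(\nu_i-2)_+$. ∎

The next lemma turns this into a probability bound that decays faster than any exponential in $\ell$. Such decay is what will let us guess a few bits per level in Section 4.4.

**Lemma 9** (Flat subspaces are hard to find). *Suppose that*
$$D\ge1,\qquad T\ge128D,\qquad1\le\ell\le r/8,\qquad k\le\frac{nT\ell}{256C_1D}.$$
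*Let a procedure make $k$ measurements of $A$ and return an $n\times\ell$ matrix $U$ with orthonormal columns. Then, for an absolute constant $C_2$,*
$$\mathbb P\Big(\det(U^\top AU)^{1/\ell}\le\frac{Dr^2}n\Big)\le\Big(\frac{C_2D^2}\ell\Big)^\ell .$$

*Proof.* Put $\delta=Dr^2/n$. Fix a transcript $y$, and hence $U$, and define
$$s(A)=\det(U^\top A^{-1}U)^{-1/\ell}.$$
The matrix $(U^\top A^{-1}U)^{-1}$ is a Schur complement of $A$. It is therefore concave in $A\succ0$ and at most $U^\top AU$. So $s$ is concave, and it suffices to bound $\mathbb P(s\le\delta)$.

Let $A_\perp$ be the compression of $A$ to the orthogonal complement of the columns of $U$. From $\det A=s^\ell\det A_\perp$, we see that $\rho$ is $s^{\ell r/2}$ times a log-concave function. If $s(A)\le\delta$ and $s(A')\ge16\delta$, then $s(\frac{A+A'}2)\ge\frac12s(A')\ge2\sqrt{s(A)s(A')}$. Consequently
$$\rho\Big(\frac{A+A'}2\Big)\ge2^{\ell r/2}\sqrt{\rho(A)\rho(A')}.$$
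Lemma 5 and the Prékopa–Leindler inequality on the slice of $y$ now give
$$\mathbb P(s\le\delta\mid y)\;\mathbb P(s\ge16\delta\mid y)\le2^{-\ell r}.$$

Call $y$ *informative* if $\mathbb P(s\ge16\delta\mid y)<1/2$. The other transcripts contribute at most $2^{1-\ell r}\le\ell^{-\ell}$ to $\mathbb P(s\le\delta)$.

Let $y$ be informative, and let $Q=r\,\mathbb E[A^{-1}\mid y]$. By the inequality of arithmetic and geometric means,
$$\operatorname{tr}(U^\top QU)\ge r\ell\,\mathbb E[1/s\mid y]\ge\frac{r\ell}{32\delta}=\frac{\ell T}{32D}.$$
This trace is at most the sum of the $\ell$ largest eigenvalues of $Q$. Hence $\sum_i(\nu_i-2)_+\ge\ell T/(32D)-2\ell\ge\ell T/(64D)$, and Lemma 8 gives
$$\mathbb E[Z\mid y]\ge\frac{\ell T}{256D}.$$
Apply Markov's and Jensen's inequalities, and Property 7(c) with $p=2\ell$. Informative transcripts have total probability at most $(256\Lambda D\sqrt{2/\ell})^{2\ell}$, and the lemma follows. ∎

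### 4.4 Forward Passes for Strongly Convex Objectives

We now build an objective on which each new digit of accuracy forces the method to find a new direction of low curvature. We do so by repeatedly tilting a quadratic near its minimizer. The tilts are localized in ellipsoids of the quadratic itself, so that each one uses up only a constant factor of accuracy, whatever the value of $\kappa$.

Write $\|\theta\|_A^2=\theta^\top A\theta$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Let $0<\gamma\le1/8$ and $R_i=\gamma^i$. Consider quadratics
$$q_i(\theta)=\min q_i+\tfrac12\|\theta-\theta_i\|_{A_i}^2,\qquad A_i\succ0,\qquad i=0,\dots,S .$$
Let $\lambda_i$ be $\min q_i$ rounded down to a multiple of $R_i^2/8$, and set
$$B_i=\{\|\theta-\theta_i\|_{A_i}\le R_i\},\qquad \Omega_i=\{2(q_i-\lambda_i)<R_i^2\},\qquad\chi_i=\chi\Big(\frac{2(q_i-\lambda_i)}{R_i^2}\Big).$$
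We call $\Omega_i$ the $i$-th *cell*. The glued function is
$$f=q_0+\sum_{i<S}\chi_i\,(q_{i+1}-q_i).\tag{7}$$

**Lemma 10** (Gluing). *There is an absolute constant $\eta\in(0,1/16]$ such that, if $|q_{i+1}-q_i|\le\eta R_i^2$ on $B_i$ for all $i<S$, the following hold.*

*(a) $B_{i+1}\subset\{\|\theta-\theta_i\|_{A_i}<R_i/2\}\subset\Omega_i\subset B_i$.*

*(b) Outside $\Omega_i$, the value and gradient of $f$ depend only on $q_0,\dots,q_i$.*

*(c) At every point, $\frac12A_i\preceq\nabla^2f\preceq2A_i$ for some $i$.*

*(d) $f(\theta_0)-\min f\le1$, and $f-\min f\ge R_S^2/8$ outside $\Omega_S$.*

*Proof.* Use the coordinates $u=A_i^{1/2}(\theta-\theta_i)/R_i$. Then $\chi_i=\chi(\|u\|^2+a)$ and $\Omega_i=\{\|u\|^2+a<1\}$ for some $a\in[0,\frac14)$. In particular, $\chi_i=1$ for $\|u\|\le\frac12$.

The quadratic polynomial $P=(q_{i+1}-q_i)/R_i^2$ is bounded by $\eta$ on the unit ball. Taking odd and even parts gives $\|\nabla P(0)\|\le\eta$ and $\|\nabla^2P\|\le4\eta$. So $\theta_{i+1}$ lies in $\{\|u\|\le2\eta\}$, and $A_{i+1}\succeq A_i/2$. It follows that $B_{i+1}\subset\{\|u\|\le2\eta+\sqrt2\gamma\}$, which gives (a).

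Outside $\Omega_i$, every $\chi_j$ with $j\ge i$ vanishes together with its derivatives. This gives (b).

On $\Omega_i\setminus\Omega_{i+1}$, the Hessian of $f$ is that of $q_i+\chi_i(q_{i+1}-q_i)$. The Hessian of $u\mapsto\chi(\|u\|^2+a)P(u)$ has norm at most $C\eta$, which is at most $1/2$ for small $\eta$. Outside $\Omega_0$ the Hessian is $A_0$, and on $B_S$ we have $f=q_S$. This gives (c).

Finally, $|f-q_0|\le\eta\sum_iR_i^2\le\frac12$ everywhere, which is the first part of (d). The second part follows from convexity and from $f=q_S$ on $B_S$. ∎

**Theorem 11** (The curse of dimensionality). *There are absolute constants $c,C>0$ with the following property. Let $n\ge C$, $\kappa\ge C$ and $0<\varepsilon\le c$. For every forward method with budget*
$$k\le c\,n\min\Big\{\sqrt\kappa\,\log\frac1\varepsilon,\ \frac{n\log(n/\varepsilon)}{\log n}\Big\},$$
*there is an $f\in\mathcal F(n,\kappa)$ on which the method returns an $\varepsilon$-minimizer with probability at most $1/8$.*

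*Proof.* We construct a random objective, independent of the method, on which every deterministic method succeeds with probability at most $1/8$. Averaging over the seed then proves the theorem. We count the output as one more query.

*Parameters.* Define the absolute constants
$$\alpha=\frac\eta3,\qquad\gamma=\frac\alpha{4\Lambda},\qquad D=\frac{64\Lambda}{\alpha^2},\qquad M=\frac{119}{\gamma^2},\qquad\ell_0=\lceil64MC_2D^2\rceil .$$
Let $r=\lceil\max\{1024\Lambda^3\ell_0,\ 2\Lambda n/\sqrt\kappa\}\rceil$. For $n$ and $\kappa$ large enough, $T=n/r$ satisfies
$$T\ge128D,\qquad T\ge c\min\{\sqrt\kappa,n\},\qquad4\Lambda^2T^2\le\kappa .$$
Let $S_\varepsilon$ be the largest integer with $\gamma^{2S_\varepsilon}>8\varepsilon$, and put
$$\ell=\min\Big\{S_\varepsilon,\Big\lfloor\frac r{1024\Lambda^3}\Big\rfloor\Big\},\qquad K=\Big\lfloor\frac{nT\ell}{512C_1D}\Big\rfloor .$$
For $\varepsilon$ small enough, $\ell\ge\ell_0$ and $S_\varepsilon\ge c\log(1/\varepsilon)$.

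*The objective.* The quadratics are produced in $J$ phases with independent data. The data of a phase are a Wishart matrix $A$ and independent vectors $b_1,\dots,b_\ell\sim\mathcal N(0,\frac rnI)$, all conditioned on the event
$$\mathcal G=\{A\text{ is regular, and }b_j^\top A^{-1}b_j\le4\text{ for all }j\}.$$
By Property 7, $\mathbb P(\mathcal G)\ge1/2$.

A phase begins by installing $A$ as the Hessian. In the first phase we simply take $q_0=\frac12\theta^\top A\theta$. In a later phase, let $A'$ be the previous Hessian. We keep the minimizer and the minimum value fixed, and move the Hessian along $H(t)=(1-t)A'+tA$ from $t=0$ by the steps
$$t\mapsto\min\{1,t+\eta\,w(t)\},\qquad w(t)=\max\Big\{\min(t,1-t),\frac1{2\Lambda^2T^2}\Big\}.$$
By regularity, $H(t)\succeq w(t)(A+A')$. Each step therefore changes the Hessian by a matrix between $-\eta H(t)$ and $\eta H(t)$, and meets the hypothesis of Lemma 10. The number $h$ of steps needed to reach $t=1$ is deterministic, and $h\le C\log n$.

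The phase then applies $\ell$ tilts. To describe them, we shift the indices so that $q_0$ is the quadratic just obtained, with Hessian $A$, and $R_j=\gamma^jR_0$. For $j=1,\dots,\ell$, set
$$q_j(\theta)=q_{j-1}(\theta)-\alpha R_{j-1}\big(\langle b_j,\theta\rangle-\beta_j\big),$$
where $\beta_j$ is $\langle b_j,\theta_{j-1}\rangle$ rounded down to a multiple of $R_{j-1}$. On $\mathcal G$ we have
$$|\langle b_j,\theta\rangle-\beta_j|\le3R_{j-1}\qquad(\theta\in B_{j-1}),\tag{8}$$
so these steps also meet the hypothesis of Lemma 10. The minimizers move by
$$\theta_j=\theta_{j-1}+\alpha R_{j-1}A^{-1}b_j.\tag{9}$$

Take $J=\lfloor(S_\varepsilon+h)/(\ell+h)\rfloor\ge1$, so that the total number of steps is $J\ell+(J-1)h\le S_\varepsilon$. Let $f$ be given by (7). By Lemma 10, its Hessian lies between $\frac{r^2}{2\Lambda n}I$ and $2\Lambda nI$, and a deterministic rescaling of $\theta$ puts $f$ in $\mathcal F(n,\kappa)$. Every $\varepsilon$-minimizer lies in the last cell.

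Let $t_0=1$. For $i\ge1$, let $t_i$ be the index of the first query in the last cell of phase $i$, or $\infty$ if there is none. Call phase $i$ *fast* if $t_i<\infty$ and $t_i-t_{i-1}<K$. We will show that
$$\mathbb P(\text{phase }i\text{ is fast})\le1/16.\tag{10}$$

Fix the data of the earlier phases. By Lemma 10(b), they determine $t_{i-1}$ and all queries up to and including that one. We may assume $t_{i-1}<\infty$. We use the shifted indices, and work under the *unconditioned* law of $(A,b_1,\dots,b_\ell)$. It suffices to prove that $\mathbb P(\mathcal G\text{ and fast})\le1/32$ under this law.

*Crossing a phase reveals a flat subspace.* Let $\zeta_j$ be the first query in $\Omega_j$, and put
$$d_j=\frac{\zeta_j-\zeta_{j-1}}{\alpha R_{j-1}},\qquad V_j=\operatorname{span}(d_1,\dots,d_{j-1},\ \theta_{j-1}-\zeta_{j-1}).$$
By Lemma 10(b), $V_j$ is a function of $A,b_1,\dots,b_{j-1}$. We set $V_j=\{0\}$ if these data already violate $\mathcal G$, or if $\zeta_{j-1}$ does not exist. In all cases $\dim V_j\le\ell$.

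Condition on a regular $A$ and on $b_1,\dots,b_{j-1}$. Then $\operatorname{dist}(A^{-1}b_j,V_j)^2$ is a weighted sum of independent $\chi^2_1$ variables. The weights are at most $\frac rn\|A^{-1}\|^2\le\Lambda^2n/r^3$, and their sum is at least
$$\frac rn\big(\operatorname{tr}A^{-2}-\ell\|A^{-1}\|^2\big)\ge\frac n{2\Lambda r^2}.$$
By Chebyshev's inequality, this variable falls below half its mean with probability at most $16\Lambda^3/r$. Outside an event of probability $16\Lambda^3\ell/r\le1/64$, we thus have on $\mathcal G$
$$\operatorname{dist}(A^{-1}b_j,V_j)\ge\frac{\sqrt n}{2r\sqrt\Lambda}\qquad(j=1,\dots,\ell).\tag{11}$$

Assume that $\mathcal G$ and (11) hold and that the phase is fast. By (9),
$$d_j\in A^{-1}b_j+\frac{\zeta_j-\theta_j}{\alpha R_{j-1}}+V_j .$$
The middle term has $A$-norm at most $\gamma/\alpha=1/(4\Lambda)$, hence Euclidean norm at most $\sqrt n/(4r\sqrt\Lambda)$. So $d_j$ is at distance at least $\sqrt n/(4r\sqrt\Lambda)$ from the span of $d_1,\dots,d_{j-1}$. Also $\|d_j\|_A\le2/\alpha$, because $\zeta_j$ and $\zeta_{j-1}$ both lie in $B_{j-1}$.

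Let $W$ have columns $d_1,\dots,d_\ell$, and let $U$ be an orthonormal basis of their span. Hadamard's inequality gives
$$\det(U^\top AU)=\frac{\det(W^\top AW)}{\det(W^\top W)}\le\Big(\frac4{\alpha^2}\cdot\frac{16\Lambda r^2}n\Big)^\ell=\Big(\frac{Dr^2}n\Big)^\ell.\tag{12}$$

*A fast phase can be simulated by few measurements.* Now fix $b_1,\dots,b_\ell$, which leaves the law of $A$ unchanged. The point $\theta_0$ and the value $\min q_0$ are known from the earlier phases. For a pass at $\theta$ with tangent $v$, measure
$$(\theta-\theta_0)^\top A(\theta-\theta_0)\qquad\text{and}\qquad v^\top A(\theta-\theta_0).$$
Together with the rounded constants $\beta_j,\lambda_j$ for $1\le j\le\ell$, these two numbers give the value and directional derivative at $\theta$ of every quadratic and every cutoff of the phase.

The simulator tests the cells in order. At the first cell that does not contain $\theta$, it answers the pass by (7) and Lemma 10(b). If $\theta\in\Omega_\ell$, it stops. It needs $\beta_j$ and $\lambda_j$ only after it has found $\zeta_{j-1}$, and at that moment few values are possible:

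- By (8), $\beta_j$ is a multiple of $R_{j-1}$ within $3R_{j-1}$ of the known number $\langle b_j,\zeta_{j-1}\rangle$. This leaves at most $7$ values.
- Once $\beta_j$ is chosen, $q_j(\zeta_{j-1})$ is known. Lemma 10(a) gives $\|\zeta_{j-1}-\theta_j\|_A\le\frac32R_{j-1}$, so $0\le q_j(\zeta_{j-1})-\lambda_j\le2R_{j-1}^2$. This leaves at most $17/\gamma^2$ values for $\lambda_j$.

A *guess* specifies, for each $j$, a position in each of these two ordered lists. There are at most $M^\ell$ guesses. For a fixed guess, simulate at most $K$ queries starting from query $t_{i-1}$, and return the resulting $U$. If the simulation does not produce $\ell$ independent vectors $d_j$, return a fixed matrix with orthonormal columns.

Each guess thus defines, for every $A$, a procedure with at most $2K$ measurements. On $\mathcal G$, one of the guesses reproduces the true run. If moreover the phase is fast and (11) holds, that procedure returns a matrix satisfying (12). Lemma 9 and a union bound over the guesses give
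$$\mathbb P(\mathcal G\text{ and fast})\le\frac1{64}+\Big(\frac{MC_2D^2}\ell\Big)^\ell\le\frac1{32},$$
which proves (10).

*Counting the passes.* Suppose $k<JK/2$. If the method succeeds, then $t_J-t_0\le k$, so more than half of the phases are fast. By (10) and Markov's inequality, this has probability at most $1/8$.

It remains to estimate
$$JK\ge c\,nT\ell\,\frac{S_\varepsilon+h}{\ell+h}.$$
If $\ell=S_\varepsilon$ or $\ell\ge h$, this is at least $c\,nTS_\varepsilon$, and so at least $c\,n\min\{\sqrt\kappa,n\}\log(1/\varepsilon)$. Otherwise $cr\le\ell<h$, and it is at least $c\,n^2(1+S_\varepsilon/h)$, and so at least $c\,n^2\log(n/\varepsilon)/\log n$. In both cases $JK/2$ exceeds the budget in the statement, once the constant there is small enough. ∎

Theorem 11 matches the upper bound (1) up to a constant whenever $\sqrt\kappa\le n/\log n$, and also whenever $\sqrt\kappa\log(1/\varepsilon)\le n$.

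## 5 Conclusion

The difficulty identified in [2] persists for every way of using forward mode. Adaptive tangents improve only the constant in the gain over random guessing of signs. On strongly convex objectives with $C\le\kappa\le(n/\log n)^2$, every digit of accuracy costs of order $n\sqrt\kappa$ passes in the worst case.

Some questions remain. For larger $\kappa$, still polynomial in $n$, the center of gravity method [13] uses $O(n^2\log(n/\varepsilon))$ passes, so our bound may be off by a factor $\log n$. Our hard objectives are not quadratic, and we have not shown that quadratics alone require $n\min\{n,\sqrt\kappa\log(1/\varepsilon)\}$ passes. Finally, the constants are far from practical, and the results leave room for forward methods that exploit the structure of a particular model.

## A Appendix

### Proof of Property 7

We have $m\le3n$, and we use three standard facts. First, $\mathbb E\|G\|\le\sqrt m+\sqrt n$. Second, for a fixed unit vector $e$, the variable $1/(e^\top A^{-1}e)$ has law $\chi^2_{m-n+1}=\chi^2_{r+2}$ [12]. Third, by [4] in the form of [8, Proposition A.3],
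$$\mathbb P\Big(\|A^{-1}\|>\frac{\exp(2)\,m}{(r+2)^2}\,u\Big)\le u^{-(r+2)/2}\qquad(u\ge1).\tag{13}$$

*(a)* By the first fact and (13), each of the two spectral bounds holds with probability at least $0.99$ when $\Lambda$ is large.

For the trace, write $G=[g,G_2]$, where $g$ is the first column, and put $A_2=G_2^\top G_2$. The first column of $A^{-1}$ is $(A^{-1})_{11}\,(1,-z)$, with $z=A_2^{-1}G_2^\top g$. Given $G_2$, the vector $z$ has law $\mathcal N(0,A_2^{-1})$. By the second fact applied to $A_2$, the variable $\|z\|^2$ is distributed as a ratio $\chi^2_{n-1}/\chi^2_{r+3}$ of independent variables.

Since $(A^{-1})_{11}$ is distributed as $1/\chi^2_{r+2}$, the squared norm of this column is at least $cn/r^3$ with probability at least $0.99$. The same holds for each column. By Markov's inequality, at least half of the columns satisfy this bound with probability at least $0.98$, and then $\operatorname{tr}A^{-2}\ge cn^2/(2r^3)$.

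*(b)* The variable $b^\top A^{-1}b$ is distributed as $\frac rn\chi^2_n/\chi^2_{r+2}$. It can exceed $4$ only if $\chi^2_n>2n$ or $\chi^2_{r+2}<r/2$. By Chebyshev's inequality, these events have total probability at most $2/n+8/r\le10/r$.

*(c)* Write $\|\cdot\|_{L^p}$ for the $L^p$ norm of a random variable. Since $\operatorname{tr}A$ has law $\chi^2_{mn}$, the first term of $Z$ has $L^p$ norm at most $C(\sqrt{pmn}+p)/m\le C\sqrt p$.

Let $Y=r\operatorname{tr}A^{-1}-n$ be the second term. In the direction $I$, the derivative of $\rho$ is $Y\rho/2$, and the derivative of $Y$ is $-r\operatorname{tr}A^{-2}$. Because $p\le r/4$, the function $Y^{p-1}\rho$ is $C^1$, and it decays exponentially along with its gradient. Integration by parts gives
$$\mathbb EY^p=2(p-1)\,r\;\mathbb E\big[Y^{p-2}\operatorname{tr}A^{-2}\big].$$
By Hölder's inequality and $\operatorname{tr}A^{-2}\le\|A^{-1}\|\operatorname{tr}A^{-1}$,
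$$\|Y\|_{L^p}^2\le2p\;\big\|\,\|A^{-1}\|\,\big\|_{L^p}\;\big\|r\operatorname{tr}A^{-1}\big\|_{L^p}.$$
Integrating (13) bounds the first norm on the right by $Cn/r^2$. For the second,
$$\mathbb E\big[(A^{-1})_{ii}^{\,p}\big]=\frac1{r(r-2)\cdots(r-2p+2)}\le\Big(\frac2r\Big)^p,$$
so the triangle inequality bounds it by $2n$. Thus $\|Y\|_{L^p}^2\le CpT^2$, which completes the proof. ∎
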